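# Repurchasing a Securitized NFT without a Prior: The Optimal Efficiency Guarantee for a Small Free Float

Claude

*Autonomous unpublished manuscript*

**Abstract.** A securitized Non-Fungible Token (NFT) becomes whole again only when one holder acquires all of its shares. We ask what fraction of the first-best gains from trade a budget-balanced repurchase contract can guarantee if truthful holders must never lose. The holders are risk neutral, with finitely many types and arbitrarily correlated private values. The answer depends on the *free float* $s$, the fraction of shares outside the largest holding. As $s\to0$, the optimal guarantee, in the worst case over ownership structures, is $(e+o(1))/\ln(1/s)$. A prior-free mechanism attains it in every Bayesian Nash equilibrium, for any number of holders with integer values in any known range. This mechanism uses a lottery and infinite order lists, and it protects truthful holders in expectation over the lottery. Already with two holders, knowing the prior and selecting the equilibrium does not improve the constant $e$. We also give a deterministic two-stage protocol that is asymptotically within a factor $e$ of optimal when the holders avoid dominated actions.

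## 1 Introduction

Securitization turns an indivisible NFT into tradable shares. It also creates the problem of reassembling the token, preferably in the hands of the holder who values it most. The ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong [6] addresses this problem with a buy-or-sell game between the majority holder and each other holder. Its rules use no market model, and a truthful bidder never loses. Its authors solve the game under complete information, and for two players under incomplete information. They leave the multi-player Bayesian case open.

Behind that case lies a design question: *how efficient can any such repurchase process be?* There are three obstacles.

- Firstly, the contract does not know the distribution of values and cannot choose the equilibrium.
- Secondly, values for the same NFT are correlated. For an unsecuritized asset with correlated values, no budget-balanced mechanism guarantees a constant fraction of the gains from trade (see [2, Table 2]).
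- Thirdly, the best owner may hold very few shares. One round of the game in [6] at most doubles a minority holding, so it may realize only an $O(s)$ fraction of the gains.

### 1.1 Main Contributions

Let $r$ be the largest share and let $s=1-r$. We assume risk-neutral holders, finite type spaces, private values with arbitrary correlation, and exact budget balance.

- Firstly, we construct an asymptotically optimal mechanism (Theorem 4). As $s\to0$, **every** Bayesian Nash equilibrium obtains an $(e-o(1))/\ln(1/s)$ fraction of the first-best gains. Values are integers in a known range. The guarantee depends neither on this range nor on the number of holders or types. The mechanism is prior-free, takes infinite lists of orders as messages, and awards the NFT by a lottery.
- Secondly, we prove a matching impossibility for two holders (Theorem 1). It applies to the best equilibrium of any individually rational mechanism, even one tailored to the prior.
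- Thirdly, we give simple deterministic mechanisms for all ownership structures, analyzed in equilibria that avoid certain dominated actions. A two-stage protocol guarantees $1/\max\{16,\,1+\ln(1+1/s)\}$ when $r\ge1/3$ (Theorem 2). A second-price auction guarantees $(1-2r)/(1-r)$ when $r<1/2$ (Theorem 3).

Thus securitizing any positive fraction of an asset restores a positive guarantee under correlation, and the guarantee decays only logarithmically in that fraction.

### 1.2 Related Works

Repurchase is an instance of partnership dissolution. Myerson and Satterthwaite [15] show that efficient trade between a sole owner and a buyer is generally impossible. Cramton, Gibbons and Klemperer [7] show that efficiency is possible with nearly equal shares and independent, identically distributed values. Buy-or-sell clauses are studied in [8,14], and maxmin guarantees for the partners in [17].

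The closest approximation results are those of Blumrosen and Dobzinski [3]. They measure welfare, which includes the value of the initial holdings and is easier to approximate than gains from trade. Their prior-free pivot mechanism obtains a $1-r$ fraction of the welfare. It leaves the runner-up's shares outstanding unless a lottery is added. The ratio in Theorem 3 can also be read off their mechanism, and that theorem only adds deterministic reassembly.

For bilateral trade with independent values, a constant fraction of the gains is attainable [9], and the optimal fraction is $1/2$ [13]. Dobzinski and Shaulker [10] study correlated values. The impossibility for correlated values quoted above is reported by Babaioff, Nisan and Shaulker [2], who credit it to their reference [RW24]. We know of no earlier work that determines the attainable gains under correlation in terms of the shares.

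We borrow three general ideas. Bounding all equilibria through a few explicit deviations is the smoothness method [16]. Building the message space around one such deviation comes from the informationally robust designs of Brooks and Du [4,5]. Lemma 5 is an energy-increment argument, similar to the regularity lemma for words [1].

Section 2 gives the model and Section 3 treats two players. Section 4 presents the deterministic mechanisms and Section 5 the optimal one. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Model of NFT Repurchase

### 2.1 Basic Setting

Holders $N_0,\dots,N_k$, with $k\ge1$, own shares $r_0,\dots,r_k>0$ that sum to one. The largest share is $r=r_0$. We call $N_1,\dots,N_k$ the *minority holders*, and write $s=1-r$ and $L=\ln(1/s)$.

Each holder has a type from a finite set, which determines his value $v_i\ge0$ for the complete NFT. Types follow an arbitrary common prior, so they may also carry information about the other holders.

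An outcome gives the complete NFT to $N_i$ with probability $x_i$ and charges him $\pi_i$, where $\sum_i x_i=1$. His utility is $u_i=(x_i-r_i)v_i-\pi_i$. For a Bayesian Nash equilibrium, put $U_i=\mathbb E u_i$ and
$$\mathrm{GFT}=\sum_iU_i,\qquad \mathrm{OPT}=\mathbb E\Big[\max_iv_i-\sum_ir_iv_i\Big].$$
Let $N_*$ be a minority holder of highest value, and let $d=v_*-v_0$. With $z^\pm=\max\{\pm z,0\}$,
$$\mathrm{OPT}=\mathbb E\Big[d^++\sum_{j\ge1}r_j(v_0-v_j)\Big].\tag{1}$$

### 2.2 Requirements on the Contract

- **Budget balance.** Payments sum to zero at every message profile.
- **Safety.** For every value, each holder has a strategy that gives $u_i\ge0$ whatever the others do. Hence every type has nonnegative expected utility in equilibrium.
- **Prior-freeness.** The rules depend only on the shares and, in Section 5, on an upper bound $H$ on the values.

## 3 Two-Player Repurchase

### 3.1 Analysis of a Buy-or-Sell Quote

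Suppose a proposer with share $r$ quotes his own value plus $z$, and a responder with share $s$ buys or sells at that price. Let $d$ be the responder's value minus the proposer's, and put $\Phi(y)=ry^++sy^-$. Up to ties, the proposer earns $z(\Pr[d>z]-s)$. The responder earns $\mathbb E\Phi(d-z)$, and the first-best gains are $\mathbb E\Phi(d)$.

**Lemma 1.** *Let $r,s>0$ with $r+s=1$, and put $\lambda=1+\ln(1+1/\min\{r,s\})$. Let $d$ be bounded, and let $\tau\ge y(\Pr[d>y]-s)$ for all real $y$. Then for every $z$,*
$$\mathbb E\Phi(d)\le\lambda\tau+2\,\mathbb E\Phi(d-z).$$

*Proof.* Let $F(y)=\Pr[d>y]$. Differentiating in $z$ gives
$$\mathbb E\Phi(d)-\mathbb E\Phi(d-z)=\int_0^z(F(y)-s)\,dy.$$
Suppose $z\ge0$. The integrand is at most $\min\{r,\tau/y\}$. For $y>\tau(1+s)/(rs)$ we have $F-s\le rs/(1+s)$, which is equivalent to $F-s\le s(1-F)$. So the integral is at most
$$\tau\big(1+\ln(1+1/s)\big)+s\int_0^z(1-F(y))\,dy\le\lambda\tau+\mathbb E\Phi(d-z).$$
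For $z<0$, replace $d$ by $-d$ and exchange $r$ and $s$. This preserves the hypothesis. ∎

### 3.2 A Limit on All Mechanisms

**Theorem 1.** *For two holders there are priors on integer values with the following property. In any budget-balanced mechanism, any equilibrium in which all types have nonnegative expected utility satisfies*
$$\mathrm{GFT}\le\frac{e+o(1)}{\ln(1/s)}\,\mathrm{OPT}\qquad(s\to0).$$

*Proof.* Fix an integer $D\ge1$ and let $n=D^2$. Put
$$f(d)=\frac{(1+1/D)^d}{d(d+1)}\quad\text{for }1\le d\le D,$$
and $f(d)=0$ otherwise. Types are the values $v=v_1$ and $c=v_0$. Each integer pair with $v\ge1$ and $c\le n-1$ has probability proportional to $f(v-c)$. Adding $D$ to all values makes them positive and changes nothing below. We omit the normalizing constant.

When the holders play as types $v$ and $c$, let $x(v,c)\in[-s,r]$ be the expected share transferred to $N_1$, and let $\pi(v,c)$ be his expected payment. Type $v\ge2$ does not gain by imitating $v-1$, and type $c\le n-2$ does not gain by imitating $c+1$. Types $v=1$ and $c=n-1$ have nonnegative utility. Summing these constraints, with $d=v-c$, gives
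$$U_1\ge\sum_{v,c}f(d+1)\big((v+1)x-\pi\big),\qquad U_0\ge\sum_{v,c}f(d+1)\big(\pi-(c-1)x\big).$$
The payments cancel, so $\mathrm{GFT}=\sum f(d)\,d\,x\ge\sum f(d+1)(d+2)x$. Consequently
$$\mathrm{GFT}\le\sum_{v,c}g(d)\,x(v,c),\qquad g(d)=(D+1)\,d\,f(d)-D(d+2)f(d+1).\tag{2}$$
The function $g$ vanishes except for $g(0)=-(D+1)$ and $g(D)=(1+1/D)^D<e$. There are $n-1+d$ pairs with gap $d\ge 0$. Hence
$$\mathrm{GFT}\le er(n+D)+s(D+1)n,\qquad \mathrm{OPT}\ge rn\sum_{d=1}^D\frac1{d+1}\ge rn\ln(1+D/2).$$
Take $D=\lceil1/(sL)\rceil$. ∎

## 4 Deterministic Multi-Player Repurchase

### 4.1 Concentrated Ownership

**Mechanism 1.** In Stage I, $N_0$ quotes a price $p$. In Stage II, each minority holder passes or submits a sealed premium $b_j\ge0$.

- If all pass, $N_0$ buys all other shares at price $p$.
- Otherwise the highest bidder, with ties broken by index, buys all other shares at price $p$. He also pays his premium $b$, of which each minority holder $N_j$, including himself, receives the fraction $r_j/s$.

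Put $w_j=(v_j-p)^+$, and let $b=0$ if all pass. Then
$$u_j=r_j(p-v_j)+g_j,\qquad g_j=(v_j-p-b)\mathbf 1\{N_j\text{ wins}\}+(r_j/s)\,b.$$
A truthful minority holder bids $w_j$ if $w_j>0$ and passes otherwise. He obtains $g_j\ge(r_j/s)w_j$, so $u_j\ge0$. Quoting $v_0$ gives $N_0$ utility zero. Thus the mechanism is safe.

Call an equilibrium *sincere* if, after every quote, holders with $v_j<p$ pass, holders with $v_j>p$ bid, and no bid exceeds $w_j$. Every other action is weakly dominated by, or equivalent to, a sincere one.

**Theorem 2.** *If $r\ge1/3$, every sincere equilibrium of Mechanism 1 satisfies*
$$\mathrm{OPT}\le\max\{16,\,1+\ln(1+1/s)\}\cdot\mathrm{GFT}.$$

*Proof.* Put $S=\sum_{j\ge1}r_j(p-v_j)^+$. Holder $N_0$ is paid exactly as a proposer facing one responder of value $v_*$. He can avoid ties by an arbitrarily small change of quote. Lemma 1, applied conditionally on his type and quote, gives
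$$\mathbb E\Phi(d)\le\lambda U_0+2\,\mathbb E\big[rw_*+s(p-v_*)^+\big].$$
By (1), $\mathrm{OPT}=\mathbb E[\Phi(d)+\sum_{j\ge1}r_j(v_*-v_j)]$. We also have $s(p-v_*)^+\le S$ and $s(p-v_*)^++\sum_{j\ge1}r_j(v_*-v_j)\le S+sw_*$. Therefore
$$\mathrm{OPT}\le\lambda U_0+2\,\mathbb ES+(1+r)\,\mathbb Ew_*.\tag{3}$$

Let $W=\sum_jg_j$. It equals the winner's $w_j$, or zero if all pass, so $W\ge b$. Suppose $N_j$ deviates to bidding $w_j/2$ whenever $w_j>0$. Then $g_j\ge0$ always, and $g_j\ge w_*/2-b$ when $j=*$, where $b$ is the equilibrium premium. Summing over $j$ gives $\mathbb EW\ge\mathbb Ew_*/4$. Truthful deviations give $s\,\mathbb EW\ge\mathbb E\sum_jr_jw_j$. Hence
$$\sum_{j\ge1}U_j=\mathbb E\Big[S-\sum_jr_jw_j+W\Big]\ge\mathbb ES+\frac r4\,\mathbb Ew_*.$$
Compare this with (3), using $4(1+r)/r\le16$. ∎

### 4.2 Dispersed Ownership

For dispersed ownership, the classical auction with shared proceeds [11] suffices.

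**Mechanism 2.** All holders bid. The highest bidder buys all other shares at the second-highest bid.

Bidding $v_i$ is safe, and it weakly dominates every lower bid.

**Theorem 3.** *If $r<1/2$, every equilibrium of Mechanism 2 with bids $b_i\ge v_i$ satisfies $\mathrm{GFT}\ge\frac{1-2r}{1-r}\,\mathrm{OPT}$.*

*Proof.* Fix the values and bids. Let $N_i$ have the highest value, let $N_l$ be the highest bidder other than $N_i$, and let $\beta$ be the highest remaining bid. A unilateral truthful deviation earns at least

- $(1-r_i)(v_i-b_l)^+$ for $N_i$;
- $r_l(\min\{v_i,\beta\}-v_l)^+$ for $N_l$;
- $r_j(\min\{v_i,b_l\}-v_j)$ for every other $N_j$.

The sum falls short of $\sum_jr_j(v_i-v_j)$ by at most $r_l\Delta$, where $\Delta=\min\{v_i-v_l,(v_i-\beta)^+\}$. Moreover $\sum_jr_j(v_i-v_j)\ge(1-r_i)\Delta$. So the relative shortfall is at most $r/(1-r)$. Take expectations and apply the equilibrium conditions. ∎

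## 5 Optimal Multi-Player Repurchase

In this section values lie in $\{0,\dots,H\}$. Each holder submits a list of limit orders, whose influence decays geometrically along the list. He can always *push* his true value onto the front. This costs him a small fraction of his utility and earns him the profit of one new order. We design the trades so that these profits add up to about $(e/L)\,d^+$, while $N_0$ never sells more than he owns.

### 5.1 Pairing Bids with Asks

The following combinatorial lemma is the main tool.

**Lemma 2.** *There is a function $\eta(s)\to0$ as $s\to0$ such that the following holds for $s<1/2$. Given bids $v_1,v_2,\dots$ and asks $c_1,c_2,\dots$ in $(0,1)$, $n$ orders in total, one can assign weights $y^+(a,b),y^-(a,b)\ge0$. They vanish unless $v_a>c_b$, depend only on $v_1,\dots,v_a$ and $c_1,\dots,c_b$, and satisfy:*

1. *If $v_a=v_{a-1}$ and $c_b=c_{b-1}$, then*
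$$\sum_{b'<b}y^+(a,b')(v_a-c_{b'})+\sum_{a'<a}y^-(a',b)(v_{a'}-c_b)\ge v_a-c_b-2s.$$
2. *The total weight is at most $L\mu+\eta(s)Ln$, where $\mu$ is the largest number of disjoint pairs $(a,b)$ with $v_a>c_b$.*

The proof is given in Appendices A and B.

### 5.2 The Order Book

Fix an integer $Q\ge5$, which controls the accuracy, and assume $s\le1/Q$. Put $\delta=\min_ir_i/(2kH)$. Let $B\ge2H/\delta$ be a multiple of $Q^4$, and put
$$h=\frac1{QB},\qquad\gamma=1-h,\qquad\text{so that}\quad1-1/Q\le\gamma^B\le e^{-1/Q}.$$
Throughout, $O(\cdot)$ hides absolute constants.

Holder $N_i$ submits a list $z^i=(z^i_0,z^i_1,\dots)$ with entries in $\{0,\dots,H\}$. The entries of $N_0$ are *asks*, and all others are *bids*. Each list is cut into blocks $0,1,\dots$ of length $B$, with an independent uniform offset. Block $0$ may therefore be incomplete.

For a list of bids and $J\ge1$, let $\ell_J$ be the $(B/Q^4)$-th largest entry of block $J$. For the list of asks, let $\ell'_J$ be the $(B/Q^4)$-th smallest. Define the *floor* and the *ceiling* of block $J\ge0$ by
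$$q_J=\max_{J<I\le J+Q^2}\ell_I,\qquad q'_J=\min_{J<I\le J+Q^2}\ell'_I.$$

Given a list of bids and a *reserve* $m$, we define weights for each bid block $J$ and ask block $J'$. Put $q=\max\{q_J,m\}$ and $q'=q'_{J'}$. Read both blocks from the largest index to the smallest.

- If $q<q'$, apply Lemma 2 to the entries in $(q,q')$, rescaled to $(0,1)$.
- Pair each bid above $q$ with the first-read ask that is at most $q$, if there is one, and add $1$ to their weight $y^+$.
- Pair each ask below $q'$ with the first-read bid that is at least $q'$ and above $m$, if there is one, and add $1$ to their weight $y^-$.

The weights at list indices $(a,b)$ depend only on the block boundaries, on $m$, and on the entries from $a$ and $b$ onward. They vanish unless the bid exceeds both the ask and $m$.

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds whenever $s$ is small enough in terms of $Q$. Put $\Lambda=(1/e+C_0/Q)L$, and let $a_0$ be the smallest index of a bid above $m$. Then*
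$$h\sum_{a,b}\gamma^{a+b}\big(y^+(a,b)+y^-(a,b)\big)\le\gamma^{a_0}\Lambda.$$

*Proof.* Deleting the first $a_0$ bids reduces the claim to $a_0=0$. Let $a(J)$ and $b(J')$ be the smallest indices of the blocks. Then $\sum_J\gamma^{a(J)}=O(Q)$, and likewise for asks.

For each pair of blocks, fix a maximum matching as in Lemma 2 among the entries in $(q,q')$, and let $\mu_{JJ'}$ be its size. The two blocks carry weight at most $L\mu_{JJ'}+(2\eta L+2)B$. After discounting and multiplying by $h$, the second terms contribute $O(Q)(\eta L+1)$. This is at most $L/Q$ for small $s$. It remains to prove
$$h\sum_{J,J'}\gamma^{a(J)+b(J')}\mu_{JJ'}\le1/e+O(1/Q).$$

Terms with $\max\{J,J'\}\ge Q^2$ contribute $O(Qe^{-Q})$. From the other matchings, discard every pair whose bid exceeds $\ell_J$ (for $J\ge1$) or whose ask is below $\ell'_{J'}$ (for $J'\ge1$). The discarded pairs contribute at most $h\cdot Q^4\cdot2B/Q^4=2/Q$.

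Let $\nu$ pairs remain, and consider one of them, with bid $v$ in block $J$ and ask $c$ in block $J'$. It satisfies $q_J<c<v<q'_{J'}$. Remaining bids in blocks after $J$ are at most $q_J$, and remaining asks in blocks after $J'$ are at least $q'_{J'}$. This has two consequences.

- Neither $v$ nor $c$ is also matched into a later block. So the $\nu$ pairs are disjoint.
- No remaining pair has both its bid after block $J$ and its ask after block $J'$.

Hence $\nu\le a(J)+b(J')+2B$. The remaining pairs therefore contribute at most
$$h\nu\gamma^{\nu-2B}\le\gamma^{-2B}\,h\nu\,e^{-h\nu}\le\gamma^{-2B}/e.\qquad∎$$

### 5.3 The Mechanism

Draw independent indices $A_i$ with $\Pr[A_i\ge a]=\gamma^a$. The *head* of $N_i$ is $z^i_0$, his *sample* is $\xi_i=z^i_{A_i}$, and his *peak* is $m_i=\max_{a\le A_i}z^i_a$. Ties between minority holders are broken by index.

**Mechanism 3.** Every holder submits a list. Every minority holder also submits a quote $p_j\in\{0,\dots,H\}$ and an instruction for ties. Consider five markets.

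1. **Test.** Draw a uniform minority holder and a uniform price in $\{\frac12,\dots,H-\frac12\}$. If his head and that of $N_0$ lie on opposite sides of the price, the higher buys $\min_ir_i$ shares from the lower at that price.
2. **Quotes.** For each $j\ge1$, $N_0$ buys $r_j$ shares from $N_j$ at price $p_j$ if $z^0_0>p_j$, and sells $r_j$ shares to him at that price if $z_0^0<p_j$. Ties follow the instruction. This is a variant of the rule in [6].
3. **Auction.** If $k\ge2$ and the second-highest minority peak exceeds $z_0^0$, the minority holder with the highest peak buys $r$ shares from $N_0$ at that second-highest peak.
4. **Samples.** If the highest minority sample exceeds $\xi_0$, its owner buys $r$ shares from $N_0$ at the average of the two highest of all samples. Also, $N_0$ buys $r_j$ shares at price $(\xi_0+\xi_j)/2$ from every $N_j$ with $\xi_j<\xi_0$.
5. **Books.** For each $j\ge1$, compute the weights of $z^j$ against $z^0$. The reserve is the highest peak of the other minority holders, or $-1$ if $k=1$. For all $a,b$, holder $N_j$ buys from $N_0$ the quantity $\frac{rh}{\Lambda}\gamma^{a+b}y^+(a,b)$ at price $z^0_b$, and the quantity $\frac{rh}{\Lambda}\gamma^{a+b}y^-(a,b)$ at price $z^j_a$.

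Give weight $1/Q$ to each of the first four markets and $1-4/Q$ to the last. Average the resulting holdings and payments over the markets and all random draws. Charge the average payments, and award the NFT with probabilities equal to the average holdings.

*Feasibility.* Only the books need checking. In Lemma 3, $\gamma^{a_0}$ is the probability that the peak of $N_j$ exceeds his reserve. At most one minority peak exceeds all the others, so $N_0$ sells at most $r$ in expectation.

*Safety and budget balance.* A holder who uses his value for every entry and for his quote never buys above it or sells below it. Every payment goes from one holder to another.

*Existence of equilibria.* The message spaces are compact in the product topology. Utilities are uniform limits of functions of finitely many entries, so they are continuous. Glicksberg's theorem [12] states that a game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium. Since types are finite, it applies for every prior.

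### 5.4 Analysis of Bayesian Equilibria

Fix an equilibrium. To *push* is to replace $z^i$ by $(v_i,z^i_0,z^i_1,\dots)$. Write $X\lesssim\mathrm{GFT}$ if $\mathbb EX\le C\cdot\mathrm{GFT}$ for a constant $C$ that depends only on $Q$. Let $\mathcal T$ be the event that every head equals its owner's value.

Let $\frac{rh}{\Lambda}\Gamma_i$ be the profit of the new order in the books when $N_i$ alone pushes. Since that order equals his value, each of its trades has nonnegative profit.

**Lemma 4.** *We have $\mathrm{GFT}\ge(1-4/Q)\frac r\Lambda\sum_i\mathbb E\Gamma_i$. Moreover, each of the following is $\lesssim\mathrm{GFT}$:*

- (a) $H\cdot\mathbf 1\{\text{not }\mathcal T\}$;
- (b) $\sum_{j\ge1}r_j|v_0-v_j|$;
- (c) $(m^{(2)}-v_0)^+$, *where $m^{(2)}$ is the second-highest minority peak, or $-1$ if $k=1$;*
- (d) $(\max_{j\ge1}\xi_j-v_0)^+$ *and* $(v_*-\max_{i\ne*}\xi_i)^+$;
- (e) $\sum_{j\ge1}r_j(v_0-\xi_j)^+$ *and* $\sum_{j\ge1}r_j(\xi_0-v_j)^+$.

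*Proof.* Couple the draws before and after a push. Shift the offset by one, so that old entries keep their blocks. With probability $h$ the new $A_i$ is zero, and then the sample and peak equal $v_i$. Otherwise $A_i$ increases by one, the sample is unchanged, and the peak becomes $\max\{m_i,v_i\}$.

Let $u$ and $u'$ be a holder's payoffs in one market before and after he pushes. We show that $\mathbb Eu'\ge\gamma\,\mathbb Eu+h\,\mathbb Eg$ for a *gain* $g$ with $\mathbb Eg\ge0$.

*Test.* A truthful head is optimal at every price and earns at least zero. At a price between a false head and the value, the false head either misses a profitable trade or makes a losing one, whatever the other head is. So we may take $g=(\gamma\delta/h)\mathbf 1\{z^i_0\ne v_i\}$. Note that $\gamma\delta/h\ge QH$.

*Quotes.* A truthful head is optimal for $N_0$, so take $g=u'=\sum_jr_j|v_0-p_j|$. For $N_j$ take $g=u=u'$. His quote affects no other market, so it is optimal in this one. In particular $\mathbb Eg\ge0$.

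*Auction.* A truthful head is again optimal for $N_0$, so take $g=r(m^{(2)}-v_0)^+$. A minority holder loses nothing by raising his peak to his value, and a truthful peak earns at least zero. Take $g=0$ for him.

*Samples.* Let $g$ be the payoff of a truthful sample. For $N_0$ it is at least $\frac r2(\max_{j\ge1}\xi_j-v_0)^++\frac12\sum_{j\ge1}r_j(v_0-\xi_j)^+$. For $N_j$ it is at least $\frac r2(v_j-\max_{i\ne j}\xi_i)^++\frac12r_j(\xi_0-v_j)^+$.

*Books.* A push does not change the reserve of any book in which the pusher trades. Old pairs keep their weights and prices, and their quantities are multiplied by $\gamma$. Take $g=r\Gamma_i/\Lambda$.

Let $G_i$ be the weighted sum of the gains of $N_i$. Equilibrium gives $U_i\ge\gamma U_i+h\,\mathbb EG_i$, that is, $U_i\ge\mathbb EG_i$. Summing over $i$ proves everything except (b).

For (b), let $\tau_j$ be the best expected payoff from quoting against a truthful $N_0$. Since values are integers in $[0,H]$, no real quote beats the best integer quote with its best tie instruction. The gain of $N_j$ in the second market is therefore at least $\tau_j-2r_jH\Pr[\text{not }\mathcal T]$ in expectation. Apply Lemma 1 with equal shares, conditionally on the type and quote of $N_j$. It gives
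$$r_j\,\mathbb E|v_0-v_j|\le3\tau_j+2r_j\,\mathbb E|v_0-p_j|.$$
Sum over $j$ and use (a). ∎

**Theorem 4.** *For every $\varepsilon>0$ there are $Q$ and $s_0>0$ such that the following holds for every number of holders, all shares with $s\le s_0$, and every $H\ge1$. Mechanism 3 is prior-free, safe and budget balanced. For every finite type space and prior with values in $\{0,\dots,H\}$, it has a Bayesian Nash equilibrium, and every such equilibrium satisfies*
$$\mathrm{GFT}\ge\frac{e-\varepsilon}{\ln(1/s)}\,\mathrm{OPT}.$$

*Proof.* Only the inequality remains. Work on the event that $\mathcal T$ holds and $d>0$, and write $v=v_*$ and $c=v_0$. Let $m$ be the reserve of $N_*$ and let $q^*$ be the floor of his block $0$. Put $q=\max\{q^*,m\}$, and let $q'$ be the ceiling of ask block $0$. Define
$$Z=(\min\{q,v\}-c)^++(v-\max\{q',c\})^++2s(c-q)^++2s(q'-v)^+,$$
and let $Z=0$ outside the event.

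**Step 1: the new orders earn almost $d-Z$.** With probability at least $1-2/B$, independently of types and messages, both initial blocks are incomplete. A pushed order then joins block $0$. In that case we claim
$$\Gamma_*+\Gamma_0\ge\gamma^B\big((1-2s)d-Z\big).\tag{4}$$
Every partner in block $0$ has discount at least $\gamma^B$. There are four cases.

- If $v\le q$ or $q'\le c$, then $Z\ge d$.
- If $c\le q<v$, the head of $N_0$ is an ask at most $q$. So the new bid has a partner and earns at least $v-q$, while $Z\ge q-c$.
- If $q<c<q'\le v$, the head of $N_*$ is a bid at least $q'$ and above $m$. So the new ask earns at least $q'-c$, while $Z\ge v-q'$.
- If $q<c<v<q'$, each new order repeats the order read just before it. Lemma 2(1) gives total profit at least $d-2s(q'-q)$. Each pair counted there contains only one new order, so its weight is the same when only that holder pushes.

This proves (4).

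**Step 2: $Z\lesssim\mathrm{GFT}$.** The floor $q^*$ is the $(B/Q^4)$-th largest entry of a full block whose indices are below $(Q^2+1)B$. Given the messages and offsets, each of the events $\xi_*\ge q^*$ and $\xi_*\le q^*$ thus has probability at least $Q^{-5}(1-1/Q)^{Q^2+1}$. The same holds for $\xi_0\ge q'$ and $\xi_0\le q'$. We bound the four terms of $Z$ by Lemma 4.

- The first is at most $(q^*-c)^++(\min\{m,v\}-c)^+$. For the first summand, use the event $\xi_*\ge q^*$ and (d). For the second, use (c), since $m_*\ge v$ implies $m^{(2)}\ge\min\{m,v\}$.
- When $\xi_0\le q'$, the second is at most $(v-\max_{i\ne*}\xi_i)^++(\max_{j\ge1}\xi_j-c)^+$. Use (d).
- On $\mathcal T$ we have $q\ge v_j$ for all minority holders other than $N_*$. So $s(c-q)^+\le\sum_{j\ge1}r_j(c-v_j)^++r_*(c-q^*)^+$. Use (b), the event $\xi_*\le q^*$, and (e).
- Finally, $s(q'-v)^+\le\sum_{j\ge1}r_j(q'-v_j)^+$. Use the event $\xi_0\ge q'$ and (e).

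**Step 3: conclusion.** Take expectations in (4) and apply the first claim of Lemma 4. Use (a) to bound $d^+$ outside $\mathcal T$. Since $s\le1/Q$, we obtain
$$\mathbb Ed^+\le\big((1+O(1/Q))\Lambda+C_Q\big)\,\mathrm{GFT},$$
where $C_Q$ depends only on $Q$. By (1) and (b), the same bound holds for $\mathrm{OPT}$ with a larger $C_Q$. Thus
$$\mathrm{OPT}\le\big((1/e+O(1/Q))L+C_Q\big)\,\mathrm{GFT}.$$
Choose $Q$ large and then $s_0$ small. ∎

For given shares and $H$, consider the best ratio $\mathrm{GFT}/\mathrm{OPT}$ that a prior-free, safe and budget-balanced mechanism guarantees over all priors and equilibria, where equilibria are required to exist. Let $\rho(s)$ be its infimum over all $H$ and all shares with free float $s$. Theorems 1 and 4 give the following.

**Corollary 1.** *As $s\to0$, $\rho(s)=(e+o(1))/\ln(1/s)$. The same formula holds if the designer may choose both the mechanism and its equilibrium after learning the prior.*

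## 6 Discussion

### 6.1 Burning Money

The rule of [6] sometimes pays a seller less than the buyer is charged. Such burning cannot change the order of the answer: the holders' total utility can still be forced below $(2e+o(1))\mathrm{OPT}/L$.

To see this, extend $f$ in Theorem 1 by $f(d)=f(1)\big(D/(D+1)\big)^{1-d}$ for $d\le0$. Money burned at gap $d$ enters (2) with coefficient $Df(d+1)-(D+1)f(d)\le0$, so (2) remains valid. The negative values of $g$ now sum to $-(D+1)^2$. Hence $\mathrm{GFT}\le er(n+D)+s(D+1)^2n$, and we take $D=\lceil(sL)^{-1/2}\rceil$.

### 6.2 Scope of the Results

Mechanism 3 identifies what is attainable and is not meant for deployment. Its messages are infinite, its safety holds in expectation over the final lottery, and our proof needs very small $s$. Mechanisms 1 and 2 are easy to implement and protect truthful holders in every outcome. Their bids are continuous, and we have not addressed the existence of their equilibria.

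Theorem 1 concerns two holders. It determines the worst ownership structure up to a factor $1+o(1)$, but particular structures with more holders may admit better guarantees.

## 7 Conclusion

We have determined the asymptotically optimal efficiency of NFT repurchase under correlated private values. In the worst case over ownership structures it is $(e+o(1))/\ln(1/s)$. To first order, nothing is lost by the contract's ignorance of the prior, by its inability to select an equilibrium, or by the presence of many holders.

Three questions remain open: the exact value of $\rho(s)$ at a fixed $s$, whether a deterministic safe mechanism can reach the constant $e$, and what can be guaranteed when holders have limited budgets.

## Appendix

Fix an even integer $K\ge8$. Constants written $C_K$ depend only on $K$. Apart from $s$, $L$ and the symbols of Lemma 2, the notation below is local to the appendix.

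### A. A Regularity Lemma

Let $F_0\subseteq F_1\subseteq\dots\subseteq\{1,\dots,n\}$. For $z\in\{1,\dots,n\}$, call $(z,j)$ *regular* if $j\ge9$ and there is $\alpha\ge0$ such that
$$\big|\,|F_i\cap I|-\alpha|I|\,\big|\le K^{j-4}$$
for all $i$ with $|i-j|\le3$ and all intervals $I$ of integers within distance $K^{j+4}$ of $z$.

**Lemma 5.** *Among any $J$ values of $j\ge0$ with $K^j\le n$, at most $(3J/K^5+C_K)n$ pairs $(z,j)$ are not regular.*

*Proof.* Let $f_i$ be the indicator of $F_i$ on $\mathbb Z$. Let $E_i$ be the operator that averages over the aligned intervals of length $K^i$. For $j\ge9$ put
$$\Delta_j=\|E_{j-9}f_j-E_{j+9}f_j\|_2^2+\|f_{j+3}-f_{j-3}\|_1.$$
Write $\psi_i=\|E_if_i\|_2^2\in[0,n]$. By orthogonality, the first term equals
$$\|E_{j-9}f_j\|_2^2-\|E_{j+9}f_j\|_2^2\le\psi_{j-9}-\psi_{j+9}+2\|f_{j+9}-f_{j-9}\|_1.$$
Since the sets increase, these bounds telescope to $\sum_j\Delta_j\le60n$.

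Call an aligned interval of length $K^{j+9}$ *rough* if it contributes more than $K^{j-14}$ to $\Delta_j$. Rough intervals contain at most $K^{23}\Delta_j$ integers.

In any other aligned interval, let $\alpha$ be the mean of $f_j$. Take a subinterval $I$ with $|I|\le3K^{j+4}$. Replace $f_i$ first by $f_j$, then by $E_{j-9}f_j$, and then by $\alpha$. By Cauchy–Schwarz, the sum over $I$ changes by at most
$$K^{j-14}+2K^{j-9}+\sqrt{3K^{j+4}K^{j-14}}\le K^{j-4}.$$

So an irregular pair has $j<9$, or has $z$ in a rough interval, or has $z$ within $K^{j+4}$ of an endpoint of an aligned interval. For each $j$, the last case covers at most $3n/K^5+6K^{j+4}$ points. Sum over $j$. ∎

### B. Proof of Lemma 2

**Definitions.** A *layer* is a price $p\in(0,1)$ different from all orders. The *active* orders of the layer are the bids above $p$ and the asks below $p$. The *index* of an active order is its place, in reading order, among the active orders of its side.

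The *rank* of a bid is the number of earlier bids that are at least as high. The rank of an ask is the number of earlier asks that are at least as low. The rank is always smaller than the index.

Sort all orders by value, breaking ties by putting bids first and then by reading order. Identify the orders with their *positions* $1,\dots,n$. Let $F_j$ and $G_j$ be the sets of bids and asks of rank below $K^j$.

**Construction.** For $j\ge0$, draw $I_j$ and $I'_j$ independently and uniformly from the integers in $(K^j,2K^j]$. In each layer we run a walk on pairs (bid index, ask index), raising one index by one at each move. It starts with $(1,1)\to(2,1)\to(2,2)=(I_0,I_0')$.

In *phase* $j$ the walk moves from $(I_j,I_j')$ to $(I_{j+1},I'_{j+1})$. One side, the *leader*, makes all its moves first, and then the *follower* makes its moves. The walk stops when it needs an order that does not exist.

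Bids lead in phase $0$. In phase $j\ge1$, put $t=K^j$, and call an order *visible* if it is read no later than the $t$-th active order of its side. Take the $t/2$ lowest visible members of $F_j\cup G_j$ above $p$, and let $\hat\kappa$ be the fraction of bids among them. Bids lead with probability $\varphi(\hat\kappa)$, decided by a fresh coin. Here $\varphi$ equals $1$ up to $\frac12$, equals $0$ from $\frac12+\frac1K$ onward, and is linear in between.

Suppose a move reaches an order at distance at least $s$ from $p$, and the current pair is then $(a,b)$. We *charge* $dp/(v_a-c_b)$ to $y^+(a,b)$ if the order reached is the bid, and to $y^-(a,b)$ otherwise. The weights are the expected charges, integrated over $p$. They depend only on the required prefixes.

**Proof of part 1.** Let $c_b+s<p<v_a-s$. Both orders have index at least $2$. The walk cannot stop before it reaches one of them. When it first reaches one, the partner precedes the other. That move contributes $dp$ to the left-hand side. Integrate over $p$.

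**Proof of part 2.** We use two observations.

(O1) A fixed pair is charged only in layers between its two values. So if it is visited with probability at most $P$ in each layer, it receives at most $P$. Moreover, at most $tn$ pairs have both indices at most $t$ in some common layer. Indeed, the layers in which an order has index at most $t$ form an interval, and each layer lies in at most $t$ such intervals of each side. Assign each intersecting pair of intervals to the one that starts later.

(O2) The charge for reaching an order in its layer at distance $\theta$ is at most $d\theta/\theta$, and $\int_s^1d\theta/\theta=L$.

For $\theta\in[s,1]$, cut the price axis into half-open *cells* of length $\theta$. For a cell $C$, let $m=m(C)$ count the orders in $C$ and its two neighbors. Then $\sum_Cm(C)\le3n$. For $z\in C$, the index of $z$ in its layer at distance $\theta$ is at least its place among the orders of its side in $C$, and at most $\operatorname{rank}(z)+m$.

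We divide the charges into four classes.

*Class 1: early orders.* Call $z\in C$ *early at $\theta$* if it is among the first $m/K+2Ks^2n$ orders of its side in $C$. At most $2/s$ cells are occupied, so at most $6n/K+8Ksn$ orders are early. By (O2) they cost $O(Ln/K)+C_Kn$.

If a non-early order is reached in phase $j$, its index lies in $(K^j,2K^{j+1}]$. Hence
$$s^2n<K^j<n,\qquad m\le2K^{j+2}.\tag{5}$$
So only $J\le2L/\ln K+1$ phases remain.

*Class 2: initial moves and followers.* By (O1), the two initial moves cost at most $2n$. During the follower's moves in phase $j$, both indices are at most $2K^{j+1}$, and the partner's index is uniform on $K^{j+1}$ values. By (O1), these moves cost at most $4n$ per phase, counting both choices of follower. The class costs $O(Jn+n)$.

*Class 3: exceptional leaders.* Call $(z,j)$ *exceptional* if it is not regular for $(F_i)$, or not regular for $(G_i)$, or if $K^{j-1}\le\operatorname{rank}(z)<2K^{j+1}$. The last condition holds for at most three values of $j$ per order. By Lemma 5, there are at most $(6J/K^5+C_K)n$ exceptional pairs.

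Fix $(z,j)$, where $z$ is a bid; asks are symmetric. Consider the layers in which $z$ is non-early and can be reached as leader in phase $j$. By (5), at most $2K^{j+2}$ orders lie between such a layer and $z$. Every possible partner either lies between the lowest of these layers and $z$, or has index at most $2K^j$ in that lowest layer. Each is the partner with probability at most $K^{-j}$. By (O1), the cost is at most $2K^2+2$. The class therefore costs $O(Jn)+C_Kn$.

*Class 4: all other leaders.* Fix $\theta$ and a cell $C$ containing $n_C$ orders. Call $(z,j)$ a *candidate* if $z\in C$ is non-early, $(z,j)$ is not exceptional, and the index of $z$ at distance $\theta$ lies in $(K^j,2K^{j+1}]$. A candidate has rank below $K^{j-1}$, so
$$K^j/2<m\le2K^{j+2}.$$
Thus the phases of any two candidates in $C$ differ by at most $2$.

Fix one candidate $(z,j)$. Let $\alpha$ and $\beta$ be its densities for $(F_i)$ and $(G_i)$, and put $\zeta=K^{j-4}\le2m/K^4$. Since $z$ is not early, $C$ contains at least $m/K$ orders of rank below $K^{j+2}$. Hence $(\alpha+\beta)n_C+2\zeta\ge m/K$, which gives $\alpha+\beta\ge1/(2K)$. Put $\kappa=\alpha/(\alpha+\beta)$.

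We claim that for every candidate $(z',j')$ in $C$, the estimate used in its layer $p'$ satisfies
$$|\hat\kappa-\kappa|\le14/K^2.\tag{6}$$
Put $t=K^{j'}$. The $2Kt$ positions just above $p'$ lie within $K^{j+4}$ of $z$. By regularity they contain at least $t-2\zeta\ge t/2$ members of $F_{j'}\cup G_{j'}$. Let $W$ consist of the lowest $t/2$ of them. Again by regularity, the number of bids in $W$ is within $3\zeta$ of $\kappa t/2$, and all but $4\zeta$ members of $W$ have rank below $t/K$.

Every ask in $W$ is visible, because fewer than $t$ asks below $p'$ precede it. Every bid in $W$ of rank below $t/K$ is visible too. Otherwise the first $t$ active bids precede it, and more than $t/2$ of them lie strictly below it. These belong to $F_{j'}$, contradicting the definition of $W$.

So the set that defines $\hat\kappa$ contains all but $4\zeta$ members of $W$. Therefore $|\hat\kappa-\kappa|\le14\zeta/t$, which proves (6).

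Given the numbers $I_i$ and $I_i'$, an order can be reached in only one phase of its layer, and the coin of that phase is independent of these numbers. The function $\varphi$ is $K$-Lipschitz, and all candidates lie in $F_{j+1}\cup G_{j+1}$. So the expected number of orders of $C$ charged in Class 4 at distance $\theta$ is at most
$$n_C\big(\alpha\varphi(\kappa)+\beta(1-\varphi(\kappa))\big)+O(m/K)\le n_C\min\{\alpha,\beta\}+O(m/K).$$

By König's theorem, the maximum matching inside $C$ equals the minimum, over all cuts of the sorted cell, of the number of asks before the cut plus the number of bids after it. By regularity this is at least $n_C\min\{\alpha,\beta\}-2\zeta$. Matchings in different cells are disjoint. Hence the expected number of orders charged at distance $\theta$ is at most $\mu+O(n/K)$. By (O2), the class costs $L\mu+O(Ln/K)$.

Adding the four classes, the total weight is at most
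$$L\mu+O(Ln/\ln K)+C_Kn.$$
Let $K$ tend to infinity with $1/s$ so slowly that $C_K=o(L)$. This proves part 2. ∎
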